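# Primal and dual smoothing from a single inequality. A short proof of the O(1/N) rates.

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We give a short proof that the primal and dual smoothing algorithms of Weiss, Carlavan, Blanc-Féraud and Zerubia, run with a parameter of order $1/N$, approach the set of minimizers and have error $O(1/N)$ after $N$ iterations. The constraint set is any closed convex set, possibly unbounded, on which a minimizer exists. The two algorithms are one scheme applied to a game and to its transpose, and a single induction based on the projection inequality handles both. The original error bounds need corrections, which we justify by examples. We also prove that the dual algorithm selects the minimizer nearest to its anchor point, provided that it is warm started or that its parameter tends to zero more slowly than $1/N$. Without either provision, this last property is left open.

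## 1. Introduction

Many restoration models minimize a sum of norms of affine functions of an image. Y. Nesterov [6] showed that smoothing such a cost and applying an accelerated method gives an error $O(1/N)$ on a bounded domain. P. Weiss, M. Carlavan, L. Blanc-Féraud and J. Zerubia [11] removed the boundedness assumption and added a dual algorithm. Their results are Propositions 1–4 of [11]. The proofs are deferred to the thesis [10], which we have not consulted.

The usual route to such results has four stages:

1. Prove that the smoothed function has a Lipschitz gradient.
2. Deduce a descent or cocoercivity inequality.
3. Establish the rate of the accelerated method.
4. For the dual algorithm, exchange min and max and recover a primal point.

P. Tseng [8] simplified the third stage. A. Beck and M. Teboulle developed a general theory of smoothing [1] and a fast dual method [2]. Recent accounts of primal recovery by averaging are [3] and [4, Section 11.2].

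In this paper, we work with the two-variable payoff instead of the smoothed function. A best response is then a projection, and the first two stages shrink to a few lines. The induction yields an inequality in which both variables are free, so the fourth stage reduces to exchanging their names. No smoothness theorem, minimax theorem or known convergence rate is invoked. Lemma 1 and Theorem 1 are the whole core, and each rate follows by substitution.

The ingredients have clear ancestors. The scheme and the estimate-sequence induction are Nesterov's [7], and Lemma 1 replaces his cocoercivity step. Averaging best responses goes back to [6]. Reading acceleration as a game is an idea of [5, 9]. The selection of the nearest minimizer uses the classical Tikhonov argument. Our contribution is the shortened, common derivation.

Our statements differ from those of [11] in three respects.

- The smoothing parameters are rescaled. With the printed ones, both printed error bounds can fail (Section 6).
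- The dual bound involves the distance to a true minimizer, and the radius of the dual set is measured from the starting point. Proposition 5 recovers the printed form for large $N$, under a condition on that point.
- We prove convergence to the *nearest* minimizer only under the provisions of Proposition 3. For a parameter of order exactly $1/N$ and an arbitrary dual starting point, we prove the rate and convergence to the set of minimizers, but we do not identify the limit.

## 2. The problem considered

The model of [11] is to minimize $\Psi(x)=\|Bx\|_1+\lambda\|Hx-f\|_p$ over a closed convex set $X\subset\mathbb R^n$. Here $f$ is the observed image, $B$ and $H$ are linear maps, $\lambda>0$ and $p\in\{1,2,\infty\}$. Set $Ax=(Bx,\lambda Hx)$, $h=(0,\lambda f)$ and $Y=\{(y_1,y_2):\|y_1\|_\infty\le1,\ \|y_2\|_{p'}\le 1\}$, where $1/p+1/p'=1$. Then

$$\Psi(x)=\max_{y\in Y}\,\langle Ax-h,y\rangle. \tag{1}$$

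We only use that $Y$ is convex and compact. Norms without a subscript are Euclidean norms or the associated operator norms. We assume that $A\ne0$ and that the set $X^*$ of minimizers is nonempty.

Fix a point $x^0$ and let $x^*$ be its projection onto $X^*$. We write

$$\Psi^*=\Psi(x^*),\qquad R=\|x^0-x^*\|,\qquad D=\max_{y\in Y}\|y\|^2 .$$

Our tool is the inequality that characterizes the projection $\Pi_C$ onto a closed convex set $C$. For $\pi=\Pi_C(\xi)$ and all $t\in C$,

$$\langle\xi-\pi,t-\pi\rangle\le0,\quad\text{or equivalently}\quad\|t-\xi\|^2\ge\|\pi-\xi\|^2+\|t-\pi\|^2. \tag{2}$$

## 3. One scheme for both algorithms

Let $U,W$ be nonempty closed convex sets, $M\neq0$ a linear map and $\sigma>0$. Consider the payoff

$$F(u,w)=\langle Mu-b,w\rangle+\langle c,u\rangle-\frac\sigma2\|w-w^0\|^2 ,$$

which is affine in $u$ and concave in $w$. The maximizer of $F(u,\cdot)$ on $W$ and the slope of $F(\cdot,r(u))$ are, respectively,

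$$r(u)=\Pi_W\Big(w^0+\frac{Mu-b}{\sigma}\Big),\qquad G(u)=M^*r(u)+c .$$

Set $L=\|M\|^2/\sigma$.

**Scheme.** Choose $u^0$. Set $T_0=0$ and $u_0=v_0=\Pi_U(u^0)$. For $k\ge1$, let $a_k>0$ solve $a_k^2=2(T_{k-1}+a_k)/L$, and set

$$
\begin{aligned}
T_k&=T_{k-1}+a_k, & z_k&=(T_{k-1}u_{k-1}+a_kv_{k-1})/T_k,\\
u_k&=\Pi_U\big(z_k-G(z_k)/L\big), & v_k&=\Pi_U\Big(u^0-\sum_{i\le k}a_iG(u_i)\Big),\\
w_k&=r(u_k), & \bar w_k&=\frac1{T_k}\sum_{i\le k}a_iw_i .
\end{aligned}
$$

The increment $\sqrt{T_k}-\sqrt{T_{k-1}}=a_k/(\sqrt{T_k}+\sqrt{T_{k-1}})$ lies between $1/\sqrt{2L}$ and $2/\sqrt{2L}$. Hence

$$\frac{k^2}{2L}\le T_k\le\frac{2k^2}{L}. \tag{3}$$

The algorithms of [11] are the following two instances.

| | $U$ | $W$ | $M$ | $b$ | $c$ | $\sigma$ | $w^0$ | $u^0$ | output |
|---|---|---|---|---|---|---|---|---|---|
| Algorithm 1 (primal) | $X$ | $Y$ | $A$ | $h$ | $0$ | $\mu$ | $0$ | $x^0$ | $x^N=u_N$ |
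| Algorithm 2 (dual) | $Y$ | $X$ | $-A^*$ | $0$ | $h$ | $\epsilon$ | $x^0$ | $y^0$ | $\bar x^N=\bar w_N$ |

In [11], $G$ is written as the gradient of $\varphi=\max_{w\in W}F(\cdot,w)$. The two agree because $G$ is continuous and $\langle G(u),t-u\rangle\le\varphi(t)-\varphi(u)\le\langle G(t),t-u\rangle$. This only serves to recognize the algorithms. The loops of [11] make $N+1$ passes rather than $N$, which can only improve the bounds below.

**Lemma 1.** *Let $u=\Pi_U(z-G(z)/L)$. For all $t\in U$,*

$$F(u,r(u))\le F(t,r(u))+\frac L4\|t-z\|^2 .$$

*Proof.* Put $d=z-u$, $q=r(z)-r(u)$ and $e=d-M^*q/L$. Adding (2) for the two projections $r(z)$ and $r(u)$ gives

$$\langle d,M^*q\rangle\ge\sigma\|q\|^2\ge\|M^*q\|^2/L .$$

Thus $\langle e,M^*q\rangle\ge0$, that is, $\langle e,d\rangle\ge\|e\|^2$. Since $z-G(z)/L-u=e-G(u)/L$, inequality (2) for the projection $u$ gives

$$\frac1L\langle G(u),u-t\rangle\le\langle e,u-t\rangle\le\langle e,z-t\rangle-\|e\|^2\le\frac14\|z-t\|^2 .$$

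Finally, $\langle G(u),u-t\rangle=F(u,r(u))-F(t,r(u))$. ∎

**Theorem 1.** *For all $k\ge1$, $u\in U$ and $w\in W$,*

$$F(u_k,w)-F(u,\bar w_k)\le\frac{\|u-u^0\|^2-\|u-v_k\|^2}{2T_k}\le\frac{L\|u-u^0\|^2}{k^2}. \tag{4}$$

*Proof.* Let $S_k(u)=\frac12\|u-u^0\|^2+\sum_{i\le k}a_iF(u,w_i)$. We show by induction that

$$S_k(u)\ge T_kF(u_k,w)+\tfrac12\|u-v_k\|^2\qquad(u\in U,\ w\in W). \tag{5}$$

Up to a constant, $S_k$ is half the squared distance to $u^0-\sum_{i\le k}a_iG(u_i)$. So (2) gives $S_k(u)\ge S_k(v_k)+\frac12\|u-v_k\|^2$, and it is enough to prove that $S_k\ge T_kF(u_k,w)$ on $U$. This is clear for $k=0$.

For $k\ge1$ and $u\in U$, put $t=(T_{k-1}u_{k-1}+a_ku)/T_k\in U$. Then $t-z_k=a_k(u-v_{k-1})/T_k$. Use in turn (5) at rank $k-1$ with $w=w_k$, the relation $a_k^2=2T_k/L$, Lemma 1, and the maximality of $w_k$:

$$
\begin{aligned}
S_k(u)&\ge T_{k-1}F(u_{k-1},w_k)+a_kF(u,w_k)+\tfrac12\|u-v_{k-1}\|^2\\
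&=T_k\Big(F(t,w_k)+\frac L4\|t-z_k\|^2\Big)\ \ge\ T_kF(u_k,w_k)\ \ge\ T_kF(u_k,w).
\end{aligned}
$$

This proves (5). By concavity, $\sum_{i\le k}a_iF(u,w_i)\le T_kF(u,\bar w_k)$. Together with (3), this gives (4). ∎

## 4. Smoothing of the primal problem

Here $F(x,y)=\langle Ax-h,y\rangle-\frac\mu2\|y\|^2$. The smoothed cost $\Psi_\mu=\max_{y\in Y}F(\cdot,y)$ satisfies

$$\Psi-\frac{\mu D}2\le\Psi_\mu\le\Psi. \tag{6}$$

Propositions 1–4 are numbered like their counterparts in [11].

**Proposition 1.** *If $N\mu$ stays bounded and $N^2\mu\to\infty$, for instance if $\mu$ is of order $1/N$, then $\operatorname{dist}(x^N,X^*)\to0$.*

**Proposition 2.** *Let $\hat x$ be either $x^*$ or a minimizer $x_\mu^*$ of $\Psi_\mu$ on $X$. Let $\rho>0$ satisfy $\rho\ge\|x^0-\hat x\|$. For every $\mu>0$,*

$$\Psi(x^N)-\Psi^*\le\frac{\mu D}{2}+\frac{\|A\|^2\rho^2}{\mu N^2}. \tag{7}$$

*For $\mu=\dfrac{\sqrt2\,\|A\|\rho}{N\sqrt D}$, the right-hand side equals $\dfrac{\sqrt2\,\|A\|\rho\sqrt D}{N}$.*

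With $\rho=\|x^0-x^*_\mu\|$, this is the bound [11, (12)] with $\sqrt2$ in place of $2$.

*Proof of Proposition 2.* Take $u=\hat x$ in (4) and maximize over $w$. This gives $\Psi_\mu(x^N)\le\Psi_\mu(\hat x)+L\rho^2/N^2$. Since $\Psi_\mu(\hat x)\le\Psi_\mu(x^*)\le\Psi^*$, the claim follows from (6). ∎

*Proof of Proposition 1.* By (7) with $\hat x=x^*$, we have $\Psi(x^N)\to\Psi^*$. It remains to show that $(x^N)$ is bounded.

Put $\kappa=N\mu\sqrt D/\|A\|$, which is bounded. For $u=x^*$ and $w=w_k$, the left-hand side of (4) is at least $-\mu D/2$, by (6). So, for $0\le k\le N$,

$$\|v_k-x^*\|^2\le R^2+T_k\mu D\le R^2+2\kappa^2 ,$$

the case $k=0$ being (2). The point $z_k\in X$ is a convex combination of $u_{k-1}$ and $v_{k-1}$, and $\|u_k-z_k\|\le\|G(z_k)\|/L\le\kappa/N$. By induction, $\|u_k-x^*\|\le\sqrt{R^2+2\kappa^2}+k\kappa/N$. ∎

## 5. Smoothing of the dual problem

Here $F(y,x)=-\Lambda(x,y)$, where

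$$\Lambda(x,y)=\langle Ax-h,y\rangle+\frac\epsilon2\|x-x^0\|^2 .$$

Let $\Psi_\epsilon(y)=\min_{x\in X}\Lambda(x,y)$. This function is upper semicontinuous, so it has a maximizer $y_\epsilon^*$ on $Y$. Let $x_\epsilon^*$ be the unique minimizer of $\Psi+\frac\epsilon2\|\cdot-x^0\|^2$ on $X$.

The starting point $y^0\in Y$ may depend on $N$. We write $y^N=u_N$ for the last dual iterate, and

$$D_0=\max_{y\in Y}\|y-y^0\|^2\le4D,\qquad\delta=\frac{\|A\|^2D_0}{\epsilon N^2}.$$

**Proposition 3.** *Assume that $\epsilon\to0$ and $\liminf\epsilon N>0$. Then $\operatorname{dist}(\bar x^N,X^*)\to0$. Moreover, $\bar x^N\to x^*$ in each of the following cases:*

*(a) $\epsilon N\to\infty$;*

*(b) $\|y^0-y_\epsilon^*\|\to0$;*

*(c) $y^0$ is the last dual iterate of a first run with the same $N$, $\epsilon$ and $x^0$, started anywhere in $Y$.*

**Proposition 4.** *Let $\rho>0$ satisfy $\rho\ge R$. For every $\epsilon>0$,*

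$$\Psi(\bar x^N)-\Psi^*\le\frac{\epsilon\rho^2}{2}+\frac{\|A\|^2D_0}{\epsilon N^2}.$$

*For $\epsilon=\dfrac{\sqrt2\,\|A\|\sqrt{D_0}}{\rho N}$, the right-hand side equals $\dfrac{\sqrt2\,\|A\|\rho\sqrt{D_0}}{N}$.*

For $y^0=0$ we have $D_0=D$, so the constant is again $\sqrt2$ in place of $2$. For an arbitrary $y^0\in Y$, it is at most $2\sqrt2$.

Case (b) makes precise the advice in [11] to start near $y_\epsilon^*$. Case (c) needs no knowledge of $y_\epsilon^*$ and only doubles the work. Both cases allow $\epsilon$ of order $1/N$.

*Proof of Proposition 4.* Maximizing (4) over $w\in X$ gives

$$\Lambda(\bar x^N,y)\le\Psi_\epsilon(y^N)+\frac{\|A\|^2\|y-y^0\|^2}{\epsilon N^2}\qquad(y\in Y). \tag{8}$$

Maximizing over $y$, we get for all $x\in X$

$$\Psi(\bar x^N)+\frac\epsilon2\|\bar x^N-x^0\|^2\le\Psi_\epsilon(y^N)+\delta\le\Psi(x)+\frac\epsilon2\|x-x^0\|^2+\delta. \tag{9}$$

For $x=x^*$, this reads

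$$\Psi(\bar x^N)-\Psi^*+\frac\epsilon2\|\bar x^N-x^0\|^2\le\frac{\epsilon R^2}{2}+\delta, \tag{10}$$

which contains the claim. ∎

*Proof of Proposition 3.* The ratio $\delta/\epsilon$ is bounded and $\delta\to0$. By (10), the sequence $(\bar x^N)$ is bounded and its cluster points lie in $X^*$. The only point of $X^*$ within distance $R$ of $x^0$ is $x^*$. It therefore remains to show that $\limsup\|\bar x^N-x^0\|\le R$.

In case (a), this follows from (10), since $\delta/\epsilon\to0$.

In cases (b) and (c), by compactness, it is enough to argue along a subsequence on which $y^0$ converges, say to $y^\infty$. By (9), the last dual iterate of any run satisfies $\Psi_\epsilon\ge\Psi^*-o(1)$, and hence so does $y_\epsilon^*$. Passing to the limit in $\Psi_\epsilon\le\Lambda(x,\cdot)$ at these points gives, in both cases,

$$\langle Ax-h,y^\infty\rangle\ge\Psi^*\qquad(x\in X).$$

Now take $y=y^\infty$ in (8) and use $\Psi_\epsilon(y^N)\le\Psi^*+\epsilon R^2/2$. We obtain

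$$\|\bar x^N-x^0\|^2\le R^2+\frac{2\|A\|^2\|y^\infty-y^0\|^2}{(\epsilon N)^2}\longrightarrow R^2. \qquad ∎$$

This completes the proof of the four propositions. The next complement gives an estimate in norm. It also shows that the rate and the selection of $x^*$ are compatible without a warm start.

**Proposition 5.** *For all $\epsilon>0$ and $N\ge1$,*

$$\|\bar x^N-x_\epsilon^*\|\le\frac{\sqrt2\,\|A\|\,\|y^0-y_\epsilon^*\|}{\epsilon N}. \tag{11}$$

*Furthermore, there is a schedule $\epsilon(N)\to0$, depending on the problem and on $x^0$, such that for any starting points $y^0\in Y$ we have $\bar x^N\to x^*$ and*

$$\Psi(\bar x^N)-\Psi^*\le\frac{\sqrt2\,\|A\|R\,\|y^0-y_\epsilon^*\|+o(1)}{N}. \tag{12}$$

*Proof.* By (2),

$$\Lambda(\bar x^N,y_\epsilon^*)\ge\Psi_\epsilon(y_\epsilon^*)+\frac\epsilon2\|\bar x^N-r(y_\epsilon^*)\|^2 .$$

Since $\Psi_\epsilon(y_\epsilon^*)\ge\Psi_\epsilon(y^N)$, taking $y=y_\epsilon^*$ in (8) gives (11) with $r(y_\epsilon^*)$ in place of $x_\epsilon^*$. Letting $N\to\infty$ in (9), with $\epsilon$ and $y^0$ fixed, shows that these two points coincide.

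The point $x_\epsilon^*$ satisfies (10) with $\delta=0$. As in case (a) above, $\eta(\epsilon)=\|x_\epsilon^*-x^*\|$ tends to $0$ with $\epsilon$. Choose $\omega_N\to\infty$ so slowly that $\omega_N/N\to0$ and $\omega_N\,\eta(\omega_N/N)\to0$, and set $\epsilon=\omega_N/N$. Then case (a) applies, and $\delta=o(1/N)$.

Since $R^2-\|\bar x^N-x^0\|^2\le2R\|\bar x^N-x^*\|$, inequality (10) gives

$$\Psi(\bar x^N)-\Psi^*\le\epsilon R\big(\|\bar x^N-x_\epsilon^*\|+\eta(\epsilon)\big)+\delta .$$

Inserting (11) yields (12). ∎

Suppose that $R>0$ and $\|y^0-y_\epsilon^*\|\le\sqrt D$. The latter holds whenever $y^0$ is at least as close to $y_\epsilon^*$ as the origin is. Since $\|x^0-x_\epsilon^*\|\to R$, the conclusions of Propositions 3 and 4 of [11] then both hold as printed for this schedule, the second for all large $N$.

## 6. Numerical examples

We close with exact computations that explain our changes to the statements of [11]. In the first two, $X=\mathbb R$ and $p=1$.

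**The primal parameter.** The printed rule is $\mu=\|A\|\,\|x^0-x_\mu^*\|/N$, without the factor $1/\sqrt D$. Let $\Psi(x)=600|x|+300|x-1|$, written as a sum of 900 absolute values. Then $\|A\|=\sqrt D=30$ and $\Psi^*=300$.

For $\mu=1$, we have $G(x)=900x-300$ on $[0,1]$, so $x_\mu^*=1/3$. The printed rule is satisfied with $x^0=1$ and $N=20$. For all $k\ge1$, we find $v_k=1$ and $u_k=1/3$. The error is $100$, whereas [11, (12)] gives the bound $60$.

**The distance in the dual bound.** Fix $N\ge2$. Let $\Psi(x)=|x|+\lambda|x-\tau|$ with $\lambda=1+1/N$ and $\tau>0$, and let $x^0=-1$. For every $\epsilon\in[1/N,2]$ we have $x_\epsilon^*=0$. This range contains the printed value $\epsilon=\|A\|\,\|x^0-x_\epsilon^*\|/N$.

All best responses lie in an interval $[-C,C]$ that does not depend on $\tau$, while $\Psi^*=\tau$. The error is therefore at least $\tau/N-\lambda C$, which is unbounded in $\tau$. The right-hand side of [11, (18)] does not depend on $\tau$. So $R$ cannot be replaced by $\|x^0-x_\epsilon^*\|$ at a fixed $N$.

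**The estimate in norm.** Inequality [11, (19)] bounds $\|\bar x^k-x_\epsilon^*\|^2$ by $D\|A\|/(\epsilon k^2)$. This would give $\bar x^N\to x^*$ for $\epsilon$ of order $1/N$ and any $y^0$.

However, replace $(A,X,x^0,\epsilon)$ by $(A/s,\,sX,\,sx^0,\,\epsilon/s^2)$. The dual iterates are unchanged, the left-hand side is multiplied by $s^2$, and the right-hand side only by $s$. The inequality thus fails for large $s$ whenever $\bar x^k\ne x_\epsilon^*$.

The valid estimate (11) does not force convergence at this scale without a warm start. We do not know whether $\bar x^N\to x^*$ always holds in that case.
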